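# SHARP CONDITIONS AND LIMIT LAWS FOR GRENANDER'S DIRECT ESTIMATES OF THE MODE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Grenander's estimate of the mode averages the midpoints of the $k$-spacings of a sample, with weights inversely proportional to the $p$th powers of the spacings. We let $p\ge1$ and $k$ be arbitrary non-random functions of the sample size $n$. The estimate is consistent for the mode of every continuous density with a unique maximum and $O(1/|x|)$ tails if and only if $p\to\infty$, $k\to\infty$ and $k/n\to0$. No relation between $p$ and $k$ is needed. For such sequences, and for densities that fall off from the maximum like a power $\beta>1/2$, we bound the error and find all limit distributions on the scale of the bound. At asymmetric peaks the bound has the exact order, and we determine which $p$ and $k$ give the minimax rate.

**1. Introduction.** Let $x_1<\dots<x_n$ be an ordered sample from a density $f$ with distribution function $F$ and mode $M$. Grenander [8] introduced

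$$M^*_{p,k}=\frac{\sum_{\nu=1}^{n-k}\frac12(x_\nu+x_{\nu+k})(x_{\nu+k}-x_\nu)^{-p}}{\sum_{\nu=1}^{n-k}(x_{\nu+k}-x_\nu)^{-p}}.$$

His main theorem concerns fixed $1<p<k$ and a positive, continuously differentiable $f$ whose tails are monotone and $O(|x|^{-b})$ for some $b>1$. It says that $M^*_{p,k}$ tends in probability to

$$M_{p+1}=\int xf^{p+1}\,dx\Big/\int f^{p+1}\,dx.$$

To reach $M$ itself, the parameters must grow with $n$.

The closest later work is that of Hall [9], which we quote from the survey [4]. Hall takes $p,k\to\infty$ with $p^2/k\to0$ and $p^4k^3/n^3+k^3/n^2\to0$. Under conditions that include three derivatives at the mode, he obtains asymptotic normality, and the rate $n^{-2/7}$ when $p$ is of order $n^{2/7}$. The limiting member $p=\infty$ is the midpoint of the shortest $k$-spacing. Venter [13] proved it strongly consistent when $k/\log n\to\infty$ and $k/n\to0$, and gave rates and a limit law related to Chernoff's [5]. For $p=\infty$ and $k=1$ see [2].

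Our question is what happens when no restriction links $p$ and $k$. Throughout, $p=p_n\in[1,\infty)$ and $k=k_n\in\{1,\dots,n-1\}$ are non-random. We write $\mathcal F$ for the class of continuous densities with a unique maximum point and with $\sup|x|f(x)<\infty$.

Theorem 1 gives necessary and sufficient conditions for consistency over $\mathcal F$, both for $M_{p+1}$ and for $M$. It contains Grenander's theorem. For the target $M$ the condition is

$$p\to\infty,\qquad k\to\infty,\qquad k/n\to0.\tag{1}$$

Thus $k$ may grow as slowly, and $p$ as quickly, as one likes.

Assume (1) and that $f(M)-f(x)\asymp|x-M|^\beta$ near $M$, with $\beta>1/2$. Theorem 2 shows that the error is $O_P(r_n)$, where

$$r_n=\max\{p^{-1/\beta},\ \lambda_n^{-1/\beta},\ k/n\}.$$

Here $\lambda_n$ is an explicit critical power, of order $\min\{k,[k\log(e+nk^{-1-1/(2\beta)})]^{1/2}\}$. When each side of the peak is asymptotically a multiple of $|x-M|^\beta$, Theorem 3 gives all limit distributions on this scale. For $k=o(n^{2\beta/(2\beta+1)})$ the limit changes from a constant to a random variable as $p/\lambda_n$ passes 1. Theorem 4 shows that $r_n$ is the exact order if the two multiples differ. In that case the minimax rate is attained only outside the range $p^2/k\to0$. We do not improve Hall's rate $n^{-2/7}$, which rests on more smoothness than we assume.

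The change at $p=\lambda_n$ is the freezing phenomenon of Derrida's random energy model [6]. Ben Arous, Bogachev and Molchanov [3] studied it for sums of independent terms, and the limiting weights are the normalized stable weights of Kingman [12]. For fixed $p$ and $k$ our sums are of a classical kind, and we claim no novelty there. The difficulty for growing $k$ is that each spacing overlaps an unbounded number of others. Lemma 1 handles this, uniformly in $p$, by means of a correlation inequality.

**2. A block of spacings.** As in [8], take independent standard exponential variables $\xi_i$, $i\in\mathbb Z$, and represent the sample by

$$x_\nu=G\Big(\frac{\xi_0+\dots+\xi_{\nu-1}}{\xi_0+\dots+\xi_n}\Big),$$

where $G$ is the quantile function. Put $\Gamma_\nu=\xi_\nu+\dots+\xi_{\nu+k-1}$. Call $[x_\nu,x_{\nu+k}]$ the $\nu$th window, let $y_\nu$ be its midpoint, and let $f_\nu$ be the average of $f$ over it. Then, exactly,

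$$M^*_{p,k}=\sum_{\nu=1}^{n-k}w_\nu y_\nu,\qquad w_\nu=\frac{(f_\nu/\Gamma_\nu)^p}{\sum_\mu(f_\mu/\Gamma_\mu)^p}.$$

We shall use

$$\max_\nu|F(x_\nu)-\nu/n|=O_P(n^{-1/2}),\qquad |y_\nu|f_\nu\le\max\{1,\,2\sup|x|f(x)\}.\tag{2}$$

The first relation is classical. For the second, either the window has length at least $|y_\nu|$, or it lies in $\{|x|\ge|y_\nu|/2\}$.

Let $I(s)=s-1-\log s$ for $0<s\le1$. For $L>1$ define $\Lambda=\Lambda(k,L)\in(0,k)$ by

$$kI(1-\Lambda/k)=\log L.$$

The function $I$ is convex, and $(1-s)^2/2\le I(s)\le(1-s)^2/s$. Hence

$$\tfrac12\min\{k,\sqrt{k\log L}\}\le\Lambda(k,L)\le\min\{k,\sqrt{2k\log L}\},\tag{3}$$

$$\Lambda(k,L)\le\Lambda(k,L^\theta)\le\theta\Lambda(k,L)\qquad(\theta\ge1).\tag{4}$$

For fixed $k$, $\Lambda(k,L)\to k$ as $L\to\infty$.

Consider $\ell$ consecutive windows. They involve $m=\ell+k-1$ exponential variables, with sum $R=\xi_1+\dots+\xi_m$. Put

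$$H=\Big(\frac1\ell\sum_{\nu=1}^{\ell}\Gamma_\nu^{-p}\Big)^{-1/p},\qquad\varphi(t)=P(H\le t),\qquad\rho(t)=\frac{t\varphi'(t)}{\varphi(t)}.$$

The function $H$ is increasing in each $\xi_i$ and homogeneous of degree one. Therefore

$$\varphi(t)=t^m\int_{\{z\in(0,\infty)^m:\,H(z)\le1\}}e^{-t(z_1+\dots+z_m)}\,dz.\tag{5}$$

It follows that $\varphi$ is smooth and positive, that $\log\varphi(t)-m\log t$ is convex, and that $\rho(t)=E(m-R\mid H\le t)$.

If $H\le t$, then $\Gamma_\nu\le t$ for some $\nu\le\ell$. Splitting $R$ into the parts before, in and after this window gives $R-m\le t-k+Q+Q'$, where

$$Q=\max_{0\le j<\ell}\sum_{i=1}^{j}(\xi_i-1),\qquad Q'=\max_{0\le j<\ell}\sum_{i=m-j+1}^{m}(\xi_i-1).$$

Harris' inequality [10] says that an increasing and a decreasing square integrable function of independent variables have non-positive covariance. Here $Q$ and $Q'$ are increasing and the event $\{H\le t\}$ is decreasing. Together with Doob's inequality this gives

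$$E(Q+Q'\mid H\le t)\le E(Q+Q')\le4\sqrt\ell.$$

We also need a lower bound for $\varphi$. By (5),

$$\varphi(st)=s^mE(e^{(1-s)R};\,H\le t).$$

The variable $H$ is at most the arithmetic mean of $\Gamma_1,\dots,\Gamma_\ell$, which has expectation $k$ and variance at most $k$. By Chebyshev's inequality, the event $\{H\le k+2\sqrt k,\ R\ge m-2\sqrt m\}$ has probability at least $1/2$. This gives

LEMMA 1. *For all $p\ge1$ and $k,\ell\ge1$, the function $\log\varphi(t)-m\log t$ is convex, and*

$$\rho(t)\ge k-t-4\sqrt\ell\qquad(t>0),\tag{6}$$

$$\varphi\big(s(k+2\sqrt k)\big)\ge\tfrac12\exp\{-mI(s)-2(1-s)\sqrt m\}\qquad(0<s\le1).\tag{7}$$

Now let $\ell=Kk$, with $K$ a positive integer, and choose $s$ so that $kI(s)=(\log L)/(4K+4)$. The right side of (7) is then at least $\frac12L^{-1/4}\exp(-2\sqrt{\log L})$, which exceeds $L^{-1/2}$ for large $L$. So $\varphi(t)\le L^{-1/2}$ implies $t<s(k+2\sqrt k)$, and by (6) and (4),

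$$\rho(t)\ge\frac{\Lambda(k,L)}{4K+4}-(2+4\sqrt K)\sqrt k.$$

By (3), $\Lambda(k,L)/\sqrt k$ is large when $k$ and $L$ are both large. We obtain

LEMMA 2. *Let $\ell=Kk$. There is a number $A_K$, depending only on $K$, such that if $\min(k,L)\ge A_K$ and $\varphi(t)\le L^{-1/2}$, then $\rho(t)\ge\Lambda(k,L)/(8K+8)$.*

We apply this to a long sum. Let $A\ge1$, let $L\ge A^2$ be an integer, and suppose $\min(k,L)\ge A_1$. Write

$$S=\sum_{\nu=1}^{Lk}\Gamma_\nu^{-p}=W_1+\dots+W_L,$$

where each $W_j$ collects $k$ consecutive terms. The $W_j$ are 1-dependent and distributed as $kH^{-p}$ with $\ell=k$.

Choose $w$ with $P(W_1>w)=A/L$, and put $b=LE\min(W_1,w)$, so that $b\ge Aw$. The sum $\sum\min(W_j,w)$ has mean $b$ and variance at most $3wb\le3b^2/A$. Hence $P(S<b/2)\le12/A$.

Put $q=\min\{p,\Lambda(k,L)\}$ and $\gamma=q/(32p)<1$. Integrating the bound of Lemma 2 gives $P(W_1>wz)\le(A/L)z^{-2\gamma}$ for $z\ge1$. Thus $E(W_1^\gamma;W_1>w)\le2Aw^\gamma/L$. Subadditivity and concavity of $z^\gamma$ now yield

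$$ES^\gamma\le b^\gamma+2Aw^\gamma\le3Ab^\gamma.$$

Markov's inequality finishes the proof of

LEMMA 3. *Let $A\ge1$, let $L\ge A^2$ be an integer with $\min(k,L)\ge A_1$, and put $q=\min\{p,\Lambda(k,L)\}$. There is a number $b>0$ such that the sum $S$ of $\Gamma_\nu^{-p}$ over any $Lk$ consecutive indices satisfies*

$$P(S<b/2)\le12/A,\qquad P(S>be^{pu})\le3Ae^{-qu/32}\quad(u\ge0).$$

**3. The weights in the limit.** In this section $L\to\infty$ with $n$, and $\lambda=\Lambda(k,L)$. Fix $K$, let $\ell=Kk$ and $L'=L/(K+1)$, and define $t_0$ by $\varphi(t_0)=1/L'$. We first assume $\lambda=O(p)$ and show that

$$L'\varphi(t_0z^{1/\lambda})\to z\qquad(z>0),\tag{8}$$

and that for each $\delta>0$ there is a $C$ such that, for large $n$,

$$L'\varphi(t_0z^{1/\lambda})\le Cz^{1+\delta}\qquad(z\ge1).\tag{9}$$

By passing to subsequences we may suppose that $k$ is constant or tends to infinity.

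*Constant $k$.* Fix $C>1$. The probability that two different $\Gamma_\nu$, $\nu\le\ell$, are at most $Ct$ is $O(t^{k+1})$, since at least $k+1$ of the $\xi_i$ must then be at most $Ct$. Outside this event, $H\le t$ implies $\min\Gamma_\nu\le t\ell^{-1/p}/(1-1/C)$. Conversely, $\min\Gamma_\nu\le t\ell^{-1/p}$ implies $H\le t$. As $C$ is arbitrary,

$$\varphi(t)\sim\ell^{1-k/p}t^k/k!\qquad(t\to0),$$

uniformly in $p\ge1$. Also $\varphi(t)\le\ell t^k/k!$ for every $t$. Since $t_0\to0$ and $\lambda\to k$, (8) and (9) follow.

*Growing $k$.* Put $J(t)=kI(t/k)=\int_t^k(k-u)u^{-1}du$. Consider any sequence $t=k-\Delta>0$ with $\Delta/\sqrt k\to\infty$ and $\Delta=O(p)$. We claim that

$$\log\varphi(t)=-J(t)+o(\Delta^2/k),\qquad\rho(t)\sim\Delta.\tag{10}$$

If $t\le k/2$, then $\Delta\asymp k$ and $k=O(p)$. The first claim follows, with error $O(\log k)$, from Stirling's formula and

$$\ell^{-k/p}t^ke^{-t}/k!\le P(\Gamma_1\le t\ell^{-1/p})\le\varphi(t)\le\ell P(\Gamma_1\le t)\le\ell e^{-J(t)}.$$

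If $t>k/2$, integration of (6) from $t$ to $k$ gives $\log\varphi(t)\le-J(t)+O(\Delta/\sqrt k)$. For the opposite bound, let $H'$ be formed like $H$ from the first $\lceil\epsilon k\rceil$ windows, where $0<\epsilon<1$. Then $H\le(K/\epsilon)^{1/p}H'$. Apply (7) to $H'$ with

$$s=\frac{t(\epsilon/K)^{1/p}}{k+2\sqrt k}=\frac tk+o(\Delta/k).$$

The last equality holds because $1/p$ and $k^{-1/2}$ are both $o(\Delta/k)$. The result is $\log\varphi(t)\ge-(1+\epsilon)J(t)-o(\Delta^2/k)$. Since $J(t)\le2\Delta^2/k$ and $\epsilon$ is arbitrary, the first claim is proved.

For the second claim, (6) gives $\rho(t)\ge(1-o(1))\Delta$. Fix $0<\delta<1$ and put $z=\delta\Delta/k$. The first claim holds both at $t$ and at $t(1+z)$. Bounding the derivative of the convex function $\log\varphi(t)-m\log t$ by its difference quotient between these points, we get

$$\rho(t)\le m-(m-k)\frac{\log(1+z)}z-t+o(\Delta)\le(1+K\delta/2+o(1))\Delta.$$

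This proves (10).

By (3), $\lambda/\sqrt k\to\infty$. So by (4) we may use (10) at $t^\pm=k-\Lambda(k,L^{1\pm\delta})$. It gives $\log\varphi(t^\pm)\sim-(1\pm\delta)\log L$, and hence $t^+<t_0<t^-$ for large $n$. Letting $\delta\to0$,

$$k-t_0\sim\lambda,\qquad J(t_0)\sim\log L.$$

Between $t_0$ and $t_0z^{1/\lambda}$ the variable $t$ changes by $O(k/\lambda)=o(\lambda)$. Since the sequence in (10) was arbitrary, $\rho\sim\lambda$ uniformly on this interval. Integration gives (8).

Next let $\delta<1/2$ and $t_1=k-\delta(k-t_0)$. By (10), for large $n$ we have $\rho\le(1+2\delta)\lambda$ on $[t_0,t_1]$, and so $L'\varphi(t)\le(t/t_0)^{(1+2\delta)\lambda}$ there. For $t\ge t_1$ the right side of this inequality exceeds $L$, because by concavity of the logarithm

$$\log L\sim J(t_0)\le(k-t_0)\log(k/t_0)\le\frac{k-t_0}{1-\delta}\log(t_1/t_0).$$

So the inequality holds for all $t\ge t_0$, which gives (9). We have shown

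LEMMA 4. *If $L\to\infty$ and $\lambda=O(p)$, then (8) and (9) hold for every fixed $K$.*

The limits will be expressed as follows. Let $T_1,T_2,\dots$ be independent copies of an integrable variable $T$. Let $\eta_1<\eta_2<\cdots$ be the points of an independent unit Poisson process on $(0,\infty)$. Define

$$Z_\alpha(T)=\begin{cases}T_1,&\alpha=0,\\[2pt] \sum_iT_i\eta_i^{-1/\alpha}\big/\sum_i\eta_i^{-1/\alpha},&0<\alpha<1,\\[2pt] ET,&1\le\alpha\le\infty.\end{cases}$$

Conditioning on the $\eta_i$ shows two things. If $\alpha<1$ and $0<\operatorname{Var}T<\infty$, then $Z_\alpha(T)$ is non-degenerate. Also, $E|Z_\alpha(T)-Z_\alpha(T')|\le E|T-T'|$ when the two are built from copies of a pair $(T,T')$.

Suppose now that $N=Lk$, that $\lambda/p\to\alpha\in[0,\infty]$, and put $q=\min(p,\lambda)$. Let $u_\nu=(\nu-\nu_0)/N$ with $\nu_0$ real and non-random, and let $\nu$ range over the indices for which $u_\nu$ lies in a fixed compact interval $D$. Let $a\ge0$ be continuous on $D$ with positive integral, and let $a_\nu>0$ be random variables such that

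$$\max_\nu|a_\nu^q-a(u_\nu)|\to0\quad\text{in probability}.\tag{11}$$

They may depend on the $\xi_i$. For continuous $g$ we seek the limit of

$$\sum g(u_\nu)(a_\nu/\Gamma_\nu)^p\Big/\sum(a_\nu/\Gamma_\nu)^p.\tag{12}$$

We use Bernstein's device of blocks separated by gaps. Cut the indices into consecutive groups of $k$, and sort the groups by their number modulo $K+1$. One of the $K+1$ classes has an expected share of the total weight of at most $1/(K+1)$. Deleting it changes (12) by at most $2\max|g|/(K+1)$ in mean. It is therefore enough to find, for fixed $K$, a limit that does not depend on $K$.

The remaining indices form blocks of length $\ell=Kk$, at positions $v_j\in D$ spaced $1/L'$ apart. Their power means $H_j$ are independent copies of $H$. A block cut by an end of $D$ is bounded by the completed block, and a single block is negligible in both calculations below.

*The case $\alpha\ge1$.* Put $W_j=(t_0/H_j)^p$. If $\alpha<\infty$, then (8) gives $L'P(W_j>z)\to z^{-\alpha}$. If $\alpha=\infty$, then $k\to\infty$, and Lemma 2 shows that $L'P(W_j>z)$ tends to $\infty$ for $z<1$ and to $0$ for $z>1$. In either case Fatou's lemma gives

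$$b:=L'E\min(W_j,1)\to\infty.$$

Both $\max W_j$ and the number of $W_j$ exceeding 1 are $O_P(1)$. Over a subinterval $D'$ of $D$, the sum of the $\min(W_j,1)$ has mean $(|D'|+o(1))b$ and variance $O(b)$. Hence $b^{-1}\sum_{v_j\in D'}W_j\to|D'|$ in probability. As $q/p\to1$, (11) shows that the ratio tends to $\int ga/\int a$.

*The case $\alpha<1$.* Here $q=\lambda$ eventually. Put $V_j=(H_j/t_0)^\lambda$. The weight of block $j$ is proportional to $(\tilde a_j/V_j)^{p/\lambda}$, where $\tilde a_j$ lies between the extreme values of $a_\nu^\lambda$ in the block. By (11), $\tilde a_j=a(v_j)+o_P(1)$ uniformly. By (8), the points $(v_j,V_j)$ converge in distribution to a unit Poisson process on $D\times[0,\infty)$.

Choose $1<1+\delta<\kappa<1/\alpha$. By (9), for $z\ge1$,

$$E\sum_{V_j>z}V_j^{-\kappa}\le Cz^{1+\delta-\kappa}.$$

Since $p/\lambda\ge\kappa$ eventually, the weight of the blocks with $V_j>z$, divided by the largest block weight, is at most

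$$\Big\{\sum_{V_j>z}(\tilde a_j/V_j)^\kappa\Big/\max_j(\tilde a_j/V_j)^\kappa\Big\}^{p/(\kappa\lambda)}.$$

The maximum is bounded away from zero in probability. So this expression tends to zero in probability as $n\to\infty$ and then $z\to\infty$.

To the blocks with $V_j\le z$ we apply the continuous mapping theorem, and then let $z\to\infty$. For $\alpha=0$ this uses the fact that the largest limiting value of $a(v)/V$ is attained only once. The limiting points $(v,V/a(v))$ with $a(v)>0$ form a Poisson process of intensity $a(v)\,dv\,dz$. They can be listed as $(T_i,\eta_i/\int a)$, where the $T_i$ have density $a/\int a$. This proves

LEMMA 5. *Let $L=N/k\to\infty$ and $\Lambda(k,L)/p\to\alpha\in[0,\infty]$, and assume (11). Then (12) converges in distribution to $Z_\alpha(g(T))$, where $T$ has density $a/\int a$ on $D$.*

**4. Consistency.** Every sequence $(p,k)$ has a subsequence of one of the four kinds below. We treat them in turn.

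*(A) Condition (1) holds.* The estimate is affine equivariant, so we may take $M=0$ and $f(0)=1$. Let $\epsilon>0$ be so small that $f>0$ on $[-2\epsilon,2\epsilon]$, and put $\theta=\sup_{|x|\ge\epsilon}f(x)<1$. Choose $\delta>0$ such that $f(x)\ge\theta^{1/4}$ whenever $|F(x)-F(0)|\le2\delta$.

Cover the indices by at most $2+1/\delta$ blocks of length $Lk$, where $L=\lceil\delta n/k\rceil$, with one block starting at $\lceil nF(0)\rceil$. By (2), $f_\nu\ge\theta^{1/4}$ throughout this block with probability tending to one.

In Lemma 3 we have $q\to\infty$, by (3). So with probability at least $1-12/A-o(1)$, this block has $S\ge b/2$ and every block has $S\le b\theta^{-p/4}$. A window that misses $(-\epsilon,\epsilon)$ has $|y_\nu|f_\nu^p\le C\theta^{p-1}$ by (2). Such windows therefore contribute $O(\theta^{p/2})$ to $\sum w_\nu|y_\nu|$. With probability tending to one, all other windows lie in $[-2\epsilon,2\epsilon]$. As $A$ and $\epsilon$ are arbitrary, $M^*_{p,k}\to M$ in probability.

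Also $M_{p+1}\to M$, because $\int_{|x|\ge\epsilon}|x|f^{p+1}\le C\theta^{p-1}$ and $\int f^{p+1}\ge\delta\theta^{p/4}$.

*(B) $p\to p_0<\infty$ and $k/n\to0$, and either $k\to\infty$ or $k$ is a constant $\ge p_0$.* Use Lemma 5 with $N=n-k$, $\nu_0=\frac12$, $D=[0,1]$ and $a_\nu=1$. Here $\alpha\ge1$. Hence the probability measure $\mu_n$ with masses proportional to $\Gamma_\nu^{-p}$ at the points $u_\nu$ tends weakly to Lebesgue measure, in probability.

Along a further subsequence, both this convergence and $\max|F(x_\nu)-\nu/n|\to0$ hold almost surely. If $u_\nu$ tends to a continuity point $u\in(0,1)$ of $G$, then $y_\nu\to G(u)$ and $f_\nu^p\to f^{p_0}(G(u))$. By (2), $f_\nu^p$ and $y_\nu f_\nu^p$ are uniformly bounded. By the extended continuous mapping theorem, their integrals with respect to $\mu_n$ tend to $\int f^{p_0+1}$ and $\int xf^{p_0+1}$. So $M^*_{p,k}\to M_{p_0+1}$ in probability. By dominated convergence, $M_{p+1}$ has the same limit.

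This limit need not be $M$. For the triangular density $f_\circ$ on $[0,1]$ with apex at $\frac14$, it equals $\frac14+1/(2p_0+6)$.

*(C) $k$ is constant and $p\to p_0\in(k,\infty]$.* Take $f=f_\circ$, for which $G$ is continuous on $[0,1]$. Use Lemma 5 with the same $N$, $\nu_0$ and $D$, but with $a_\nu=f_\nu$, $a=(f\circ G)^k$ and $g=G$. It shows that $M^*_{p,k}$ converges in distribution to $Z_{k/p_0}(X)$, where $X$ has density proportional to $f^{k+1}$. This limit is non-degenerate, so the estimate approaches no sequence of constants. For $k=1$ this is the inconsistency found in [8].

*(D) $k/n\to h>0$.* Take

$$f(x)=\frac h{2\delta}f_\circ(x/\delta)+\Big(1-\frac h2\Big)f_\circ(x-1),\qquad0<\delta<h/2.$$

The integral of $f^{p+1}$ over $[1,2]$ is at most $4\delta/h^2$ times its integral over $[0,\delta]$, for every $p\ge1$. So for small $\delta$, both $M$ and all $M_{p+1}$ are below $\frac14$. With probability tending to one, at most $k$ observations fall in $[0,1]$. Then every $y_\nu\ge\frac12$, and $M^*_{p,k}\ge\frac12$.

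Thus consistency for $M_{p+1}$ holds over $\mathcal F$ exactly when no subsequence is of kind (C) or (D). Consistency for $M$ holds exactly when kind (B) is excluded as well. We have arrived at the main result.

THEOREM 1. *Let $p=p_n\ge1$ and $1\le k=k_n<n$ be arbitrary non-random sequences.*

*(i) $M^*_{p,k}-M_{p+1}\to0$ in probability for every $f\in\mathcal F$ if and only if*

$$k/n\to0\qquad\text{and}\qquad\min\{1/k,\ (p-k)^+\}\to0.$$

*(ii) $M^*_{p,k}\to M$ in probability for every $f\in\mathcal F$ if and only if $p\to\infty$, $k\to\infty$ and $k/n\to0$.*

**5. The size of the error.** From now on (1) is assumed, and $f\in\mathcal F$ is normalized by $M=0$, $f(0)=1$. For a general density, the hypotheses refer to $f(M+x/f(M))/f(M)$ and the conclusions to $f(M)(M^*_{p,k}-M)$.

Let $\beta>1/2$, and suppose that for positive constants $c_0,C_0,d$,

$$f(x)\ge e^{-C_0|x|^\beta}\ \ (|x|\le d),\qquad f(x)\le e^{-c_0\min(|x|,d)^\beta},\qquad|x|f(x)\le C_0.\tag{13}$$

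In this section the constants $c,c_1,c_2,C$ depend only on $\beta,c_0,C_0,d$. Define

$$L_n=nk^{-1-1/(2\beta)},\qquad\lambda_n=\Lambda(k,e+L_n),\qquad r=r_n=\max\{p^{-1/\beta},\lambda_n^{-1/\beta},k/n\}.$$

By (3), $r\to0$ and

$$L_n\{2\log(e+L_n)\}^{-1/(2\beta)}\le n\lambda_n^{-1/\beta}/k\le CL_n.\tag{14}$$

Moreover $k/n=n^{-1/(2\beta+1)}L_n^{-2\beta/(2\beta+1)}$. It follows that $r\ge cn^{-1/(2\beta+1)}$ always. It also follows that $r=O(n^{-1/(2\beta+1)})$ if and only if

$$k\asymp n^{2\beta/(2\beta+1)},\qquad\liminf p/\sqrt k>0.\tag{15}$$

Since $\beta>1/2$, (2) gives

$$\max_\nu|F(x_\nu)-\nu/n|=o_P(r).\tag{16}$$

Fix $A\ge\max(A_1,2)$. Put $L=\lceil A^2nr/k\rceil$ and $s=Lk/n$, so that $A^2r\le s\le2A^2r$. By (14), $\log L\ge c\log(e+L_n)$, and by (4), $\Lambda(k,L)\ge c\lambda_n$. The number $q$ of Lemma 3 therefore satisfies $qs^\beta\ge c$. Also $ps^\beta\ge1$.

Let $\mathcal I_j$ be the set of integers with $jLk<\nu-nF(0)\le(j+1)Lk$, and let $S_j$ be the sum of $\Gamma_\nu^{-p}$ over $\mathcal I_j$. We work on the event that the left side of (16) is at most $r$. Every point $x$ of a window with index in $\mathcal I_j$ then satisfies

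$$(|j|-2)s\le|F(x)-F(0)|\le(|j|+2)s.$$

Since $|F(x)-F(0)|\le\min(|x|,1)$, (13) gives $f(x)\le\exp\{-c_1|F(x)-F(0)|^\beta\}$ for all $x$. It also gives $|x|\le2|F(x)-F(0)|$ whenever the right side is below a certain positive constant. So for large $n$ we have $f_\nu\ge e^{-Cs^\beta}$ on $\mathcal I_0$, while

$$f_\nu\le e^{-4c_2(|j|s)^\beta},\qquad|y_\nu|f_\nu\le C|j|s\qquad(\nu\in\mathcal I_j,\ |j|\ge4).$$

When $|j|s$ is not small, the last inequality comes from (2).

By Lemma 3 we have $S_0\ge b/2$ and $S_j\le b\exp\{c_2p(|j|s)^\beta\}$ for all $|j|\ge j_0$, except with probability at most

$$12/A+3A\sum_{|j|\ge j_0}e^{-c|j|^\beta}.$$

If $p\ge4$ and $j_0$ is large, these inequalities imply, for $|j|\ge j_0$,

$$\sum_{\nu\in\mathcal I_j}w_\nu(1+|y_\nu|/s)\le C|j|\exp\{-ps^\beta(2c_2|j|^\beta-C)\}\le C|j|e^{-c_2|j|^\beta}.$$

Put $u_\nu=(\nu+k/2-nF(0))/(nr)$. Taking first $A$ and then $j_0$ large, we find for every $\epsilon>0$ that

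$$\lim_{U\to\infty}\limsup_{n\to\infty}\ \sup_fP\Big\{\sum_{|u_\nu|>U}w_\nu(1+|y_\nu|/r)>\epsilon\Big\}=0.\tag{17}$$

On the same event and for large $n$, the windows with $|u_\nu|\le U$ have $|y_\nu|\le2(U+2)r$. This establishes

THEOREM 2. *Assume (1) and $\beta>1/2$. Then $M^*_{p,k}-M=O_P(r_n)$, uniformly over the normalized densities in $\mathcal F$ that satisfy (13) with given constants. In particular, under (15) the error is uniformly $O_P(n^{-1/(2\beta+1)})$.*

For suitable constants in (13), no estimate has a faster uniform rate than $n^{-1/(2\beta+1)}$. This lower bound is Theorem 2 of Arias-Castro, Qiao and Zheng [1], and for $\beta=2$ it is due to Donoho and Liu [7].

**6. Limit distributions.** We keep the assumptions and notation of Section 5, and suppose that

$$1-f(x)\sim v(x)\quad(x\to0),\qquad v(x)=\begin{cases}c_+x^\beta,&x\ge0,\\c_-|x|^\beta,&x<0,\end{cases}\tag{18}$$

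with $c_\pm>0$. For $f\in\mathcal F$ this implies (13). Let $v_h(u)$ be the average of $v$ over $[u-h/2,u+h/2]$, and let $v_0=v$.

Suppose $k/(nr)\to h$. By (16), the end points of the $\nu$th window are $r(u_\nu\pm h/2+o_P(1))$, uniformly for $|u_\nu|\le U$. Hence, with the same uniformity,

$$y_\nu/r=u_\nu+o_P(1),\qquad r^{-\beta}\log f_\nu=-v_h(u_\nu)+o_P(1).\tag{19}$$

By (17) and Theorem 2, it suffices to find the limit of the estimate formed from these windows alone, and then to let $U\to\infty$.

*First regime: $L_n\to\infty$.* Suppose $\lambda_n/p\to\alpha\in[0,\infty]$. By (14), $L:=nr/k\to\infty$. Thus $h=0$, and eventually $r^{-\beta}=\min(p,\lambda_n)$.

If $\alpha<\infty$, then (14) gives $\log L\sim\log L_n$, and (4) gives $\Lambda(k,L)\sim\lambda_n$. If $\alpha=\infty$, they give $\Lambda(k,L)\ge(1-o(1))\lambda_n$. In both cases $\Lambda(k,L)/p\to\alpha$ and $\min\{p,\Lambda(k,L)\}\sim r^{-\beta}$.

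By (19), Lemma 5 applies with $N=nr$, $D=[-U,U]$, $a_\nu=f_\nu$ and $a=e^{-v}$. Letting $U\to\infty$ and using the continuity of $Z_\alpha$ noted after its definition, we find the limit $Z_\alpha(T)$, where $T$ has density proportional to $e^{-v}$ on the line.

*Second regime: $L_n$ is bounded.* The following three quantities are bounded, and we suppose that they converge:

$$\frac k{nr}\to h,\qquad\frac1{pr^\beta}\to\tau,\qquad\frac1{\sqrt k\,r^\beta}=\Big(\frac{L_nk}{nr}\Big)^\beta\to\sigma.\tag{20}$$

If $h=0$, then $\sigma=0$, and $\tau=1$ by (14). Let $B$ be a two-sided standard Brownian motion, and put

$$X(u)=\sigma h^{-1/2}\{B(u+h/2)-B(u-h/2)\}-v_h(u),$$

where the first term is omitted if $\sigma=0$.

The weights are proportional to $\exp\{pr^\beta X_n(u_\nu)\}$, where $X_n(u_\nu)=r^{-\beta}\log(kf_\nu/\Gamma_\nu)$. After linear interpolation, $X_n$ converges in distribution to $X$ in $C[-U,U]$. For $h>0$ this follows from (19) and Donsker's theorem.

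For $h=0$, split the indices into $O(nr/k)$ groups of $k$. By Doob's inequality, the maximum of $|\Gamma_\nu-k|/\sqrt k$ over one group has every moment bounded uniformly in $k$. The maximum over all groups is therefore $O_P((nr/k)^{\beta/2})$. By (20), $\max|\Gamma_\nu/k-1|=o_P(r^\beta)$, and (19) again gives the convergence.

Define

$$Y=\int ue^{X(u)/\tau}du\Big/\int e^{X(u)/\tau}du\quad(\tau>0),\qquad Y=\operatorname*{arg\,max}_uX(u)\quad(\tau=0).$$

The stationary Gaussian part of $X$ is almost surely $o(|u|^\beta)$, by the Borel–Cantelli lemma. So the integrals converge and the maximum is attained.

The maximum point is also unique, both on the line and on $[-U,U]$. For $\sigma>0$ this follows from Lemma 2.6 of Kim and Pollard [11]: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely attains its supremum at no more than one point. For $\sigma=\tau=0$ we have $h>0$, and $v(u+h/2)-v(u-h/2)$ changes sign exactly once.

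On $[-U,U]$, the weighted mean of the $u_\nu$ converges in distribution to the analogue of $Y$ for that interval. For $\tau>0$ this is convergence of Riemann sums. For $\tau=0$ we have $pr^\beta\to\infty$, so the weight outside any neighbourhood of the maximum point vanishes. As $U\to\infty$, these analogues tend to $Y$ almost surely. We have proved

THEOREM 3. *Let $f\in\mathcal F$ be normalized and satisfy (18) with $\beta>1/2$, and assume (1).*

*(i) If $k=o(n^{2\beta/(2\beta+1)})$ and $\lambda_n/p\to\alpha\in[0,\infty]$, then*

$$\min(p,\lambda_n)^{1/\beta}(M^*_{p,k}-M)\to Z_\alpha(T)$$

*in distribution, where $T$ has density proportional to $e^{-v}$. The limit is constant if and only if $\alpha\ge1$.*

*(ii) If $\liminf kn^{-2\beta/(2\beta+1)}>0$ and (20) holds, then $(M^*_{p,k}-M)/r_n\to Y$ in distribution.*

*Every subsequence has a further subsequence to which (i) or (ii) applies.*

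As an example, let $f$ be twice differentiable at the mode with $f''(M)<0$, and let $k\sim n^\kappa$ with $0<\kappa<4/5$. Then $\lambda_n\sim\{(2-5\kappa/2)k\log n\}^{1/2}$ and $T$ is normal. For $0<\alpha<1$ the limit is a scale mixture of normal laws.

It remains to see when the limits differ from zero. We know that $Z_\alpha(T)$ is non-degenerate for $\alpha<1$.

If $\sigma>0$, then $Y$ is not almost surely zero. To see this, let $g(0)=0$ and let $g'$ be the symmetric triangular density on $[1-h,1+h]$. Replace $B$ by $B+\theta g$. By the Cameron–Martin theorem the null sets do not change. But $g(u+h/2)-g(u-h/2)$ has its unique maximum at $u=1$, so the modified $Y$ tends to 1 almost surely as $\theta\to\infty$.

The other limits are constants. If $c_+<c_-$, then $v_h(u)<v_h(-u)$ for $u>0$, and $v_h'(0)<0$ for $h>0$. So $ET>0$, and $Y>0$ when $\sigma=0$. The case $c_+>c_-$ is symmetric.

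Finally, if $L_n\asymp1$ and $p\ge\lambda_n$, then (14) gives $r\asymp k/n$, and so $\sigma>0$. Together with the characterization (15), these observations give

THEOREM 4. *Let $f\in\mathcal F$ be normalized and satisfy (18) with $\beta>1/2$, and assume (1). If $c_+\ne c_-$, then $M^*_{p,k}-M$ is $O_P(r_n)$ and is not $o_P(r_n)$ along any subsequence. In that case $M^*_{p,k}-M=O_P(n^{-1/(2\beta+1)})$ if and only if*

$$k\asymp n^{2\beta/(2\beta+1)}\qquad\text{and}\qquad\liminf p/\sqrt k>0.$$

*If $c_+=c_-$, the order $r_n$ is exact in the same sense provided that $k=O(n^{2\beta/(2\beta+1)})$ and $\liminf p/\lambda_n>1$.*

When $c_+=c_-$, the constant limits in Theorem 3 are zero, and the error is then $o_P(r_n)$. Hall's theorem gives its true size for smooth densities in a part of the region $\alpha=\infty$. We have not determined that size in the rest of this degenerate range, nor have we treated rates for $\beta\le1/2$.
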